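# The Bit Cost of the Ideal World: Optimal Quantization for Privacy-Preserving Distributed Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average consensus protocol is ideally private if every set of corrupt nodes, helped by an eavesdropper, learns at most the sums over the connected components of the honest nodes. The ADQSP protocol of Li, Gundersen, Lopuhaä-Zwakenberg and Heusdens reaches this level in a limit, by securely exchanging real-valued masks whose variance tends to infinity. We reach it exactly, for all real data, with finitely many bits, and we determine how many are needed. Suppose that $n$ nodes must find an average in $[-R,R]$ to within $\delta$, except with probability $e^{-\lambda}$. The optimal number of securely transmitted bits per edge is

$$\log_2\frac R\delta+\log_2\Big(\sqrt{n\lambda}+\lambda\ln\min\{n,\lambda\}\Big)$$

up to an absolute additive constant, on every connected graph with a matching of size at least $\sqrt n$. On other connected graphs our bounds differ by at most $\log_2\log_2 n+O(1)$ bits. For mean squared error $D$, the optimum is $\frac12\log_2(nR^2/D)+O(1)$ on every connected graph. The lower bounds cover all interactive protocols, even with unlimited open communication. The protocol rests on a band-limited quantizer, and an iterated version attains both secure multiparty computation and differential privacy guarantees.

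## I. Introduction

Many networked systems need the average of data that their members do not wish to disclose. A protocol for this task is judged by its accuracy, its leakage and its communication, particularly the communication that needs secure channels. Li, Gundersen, Lopuhaä-Zwakenberg and Heusdens [1] observed that an exact protocol must reveal the sum over each component of honest nodes. They called this benchmark the redefined ideal world.

Their main result [1, Theorem 2] is that adaptive differentially quantized subspace perturbation (ADQSP) meets the benchmark as the mask variance $\sigma_z^2$ tends to infinity. It assumes independent data and a corrupt neighbor for every node. The masks themselves are sent unquantized. The result therefore does not say whether the ideal world can be reached with finitely many bits, or at what cost.

Other work treats either discrete data or analog messages. For bounded integers, modular masking is ideally private [2], [3], and optimal rates for finite alphabets are known in several models [4], [5]. For bounded real data, masking on a circle is ideally private [6], [7], but it transmits real numbers.

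Rounding the data before masking does not combine these advantages, because the sum of the rounded values can reveal more than the true sum. This is the problem of functional privacy for approximations, introduced in [8] and studied for the mean in [9]. A rate-distortion lower bound for approximate secure aggregation appears in [10]. We know of no earlier bound that captures the joint dependence on network size and error probability found here.

### A. Paper contribution

1. We prove a lower bound on the secure communication of every ideally private protocol (Theorem 1). In particular, no such protocol with finite secure communication can guarantee a small error with probability one.
2. We give a protocol that meets this bound (Theorem 2, the main result). It has no leakage beyond the ideal world and needs no limit, no independence of the data and no assumption on the corrupt set.
3. By iterating the protocol we recover the two regimes of [1], secure multiparty computation (SMPC) and differential privacy (DP), with guarantees that hold for any number of iterations (Theorem 3).

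### B. Outline and notation

Section II gives the model and Section III the impossibility results. Section IV describes the protocol, Section V analyzes it, and Section VI concludes. The longer proofs are in the appendices.

The letters $c,C$ denote positive absolute constants, which may change from line to line. The Fourier transform is $\hat f(\omega)=\int f(x)e^{\mathrm i\omega x}dx$, and the spectrum of $f$ is the support of $\hat f$.

## II. Preliminaries

### A. Network and protocols

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge3$ nodes, and let $\nu$ be the size of its largest matching. Node $i$ holds $s_i\in\mathbb R$ and an independent random seed. It outputs an estimate $x_i$ of $s_{\rm ave}=\frac1n\sum_j s_j$.

Messages travel along edges in a fixed, possibly infinite, order. Each is either *open* or *secure*. Every message and output is a measurable function of the node's input, its seed and the messages it has received. Messages may be empty, so adaptive schedules are covered. All alphabets are standard Borel spaces. As in [1], local computation and sampling are exact.

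### B. Adversary model

We use the adversary of [1]. For a set $\mathcal V_c$ of passively corrupt nodes, the view $\mathcal O$ consists of their inputs and seeds, all open messages, and all secure messages on edges that meet $\mathcal V_c$. Let $\mathcal C_1,\mathcal C_2,\dots$ be the components of $\mathcal G-\mathcal V_c$, and put

$$\mathcal O_{\rm ideal}(\boldsymbol s)=\Big((s_j)_{j\in\mathcal V_c},\ \big(\textstyle\sum_{j\in\mathcal C_k}s_j\big)_k\Big).$$

### C. Performance metrics

*1) Privacy.* A protocol is *ideally private* if, for every $\mathcal V_c$, the law of $\mathcal O$ depends on $\boldsymbol s\in\mathbb R^n$ only through $\mathcal O_{\rm ideal}(\boldsymbol s)$. By data processing, $I(S_i;\mathcal O)\le I(S_i;\mathcal O_{\rm ideal})$ then holds for every joint distribution of the data. For independent data and a node $i$ in the honest component $\mathcal C$, this reads

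$$I(S_i;\mathcal O)\le I\Big(S_i;\sum_{j\in\mathcal C}S_j\Big),\tag{1}$$

which is the bound that [1] obtains as $\sigma_z^2\to\infty$.

*2) Accuracy.* A protocol is *$(R,\delta,\beta)$-accurate* if $P(|x_i-s_{\rm ave}|>\delta)\le\beta$ for all $i$ and all $\boldsymbol s\in[-R,R]^n$. It has *mean squared error (MSE) at most $D$* if $E(x_i-s_{\rm ave})^2\le D$ for the same $i$ and $\boldsymbol s$. Privacy is required for all real inputs, as is appropriate for unbounded data such as the Gaussian data of [1].

*3) Communication.* The *secure cost* is the least integer $b$ such that, on each edge, the sequence of secure messages takes at most $2^b$ values.

## III. Problem analysis and impossibility results

### A. Ordinary rounding is not ideally private

Suppose that two honest neighbors round their data without bias to adjacent integers and reveal only the sum of the results. For the data $(0,1)$ this sum is always $1$. For the data $(\frac12,\frac12)$ it is $1$ with probability $\frac12$. The true sums agree, but the views have total variation distance $\frac12$. A finer grid only rescales the example.

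### B. A lower bound for all protocols

Write $\lambda=\ln(1/\beta)$ and

$$\Phi(v)=\sqrt{n\lambda}+\lambda\ln\big(1+\min\{v,\lambda\}\big).$$

**Theorem 1** (Secure bits needed for ideal privacy). *Let $0<\delta\le2^{-14}R$ and $\lambda\ge22$. Every ideally private, $(R,\delta,\beta)$-accurate protocol has secure cost*

$$b\ge\log_2(R/\delta)+\log_2\Phi(\nu)-C.$$

*Proof.* See Appendices A and B. ∎

Letting $\lambda\to\infty$ shows that $\beta=0$ is impossible at any finite cost. In contrast, ordinary rounding followed by masking has $\beta=0$ with $\log_2(nR/\delta)+O(1)$ bits. The unbounded growth in $\lambda$ is thus caused by ideal privacy.

## IV. Proposed protocol

### A. Band-limited quantization

A *kernel* is an even, continuous probability density $f$ with $f(x)=O(x^{-4})$ and $\hat f(\omega)=0$ for $|\omega|\ge\pi$. For $x\in\mathbb R$, define a random integer $Q(x)$ by

$$P(Q(x)=k)=f(k-x),\qquad k\in\mathbb Z.\tag{2}$$

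Removing aliasing by band limitation is a classical idea in quantization and dithering [11], [12]. Here it removes the leak of Section III-A.

**Proposition 1.** *Equation (2) defines a distribution with mean $x$. For independent quantizations, the law of $\sum_{j=1}^rQ(x_j)$ depends only on $r$ and $\sum_jx_j$.*

*Proof.* For $|\omega|\le\pi$, Poisson summation gives

$$\sum_kf(k-x)e^{\mathrm i\omega k}=\sum_{l\in\mathbb Z}\hat f(\omega+2\pi l)e^{\mathrm i(\omega+2\pi l)x}=\hat f(\omega)e^{\mathrm i\omega x}.$$

The value and derivative at $0$ give total mass $1$ and mean $x$. The sum has characteristic function $\hat f(\omega)^re^{\mathrm i\omega\sum_j x_j}$ on $[-\pi,\pi]$, and this determines a law on $\mathbb Z$. ∎

A band-limited density cannot have exponential tails, but it can imitate them over a finite range of scales. We arrange this with a product of sinc powers, following Ingham [13].

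**Proposition 2.** *Let $\lambda\ge2$, $J=\lceil\log_2\min\{n,\lambda\}\rceil$ and*

$$T(n,\lambda)=20\sqrt{n\lambda}+56\lambda(J+1).$$

*There is a kernel for which every error $Q(x)-x$ has variance at most $26$, and every sum of at most $n$ independent errors exceeds $T(n,\lambda)$ in absolute value with probability at most $e^{-\lambda}$.*

*Proof.* See Appendix C. ∎

### B. Details of the protocol

We combine this quantizer with the modular masks of [2], [3].

**Algorithm 1: $\mathrm{Query}(M,\delta,\lambda)$, for $M\ge\delta$.** Let $K$ be the least power of two with $K\ge MT(n,\lambda)/\delta$, and let $\Delta=M/K$. Use the kernel of Proposition 2.

1. For each edge $\{i,j\}$ with $i<j$, node $i$ draws $z_{i|j}$ uniformly from $\mathbb Z_K$ and sends it securely to $j$. Node $j$ sets $z_{j|i}=-z_{i|j}$.
2. Node $i$ draws $q_i=Q(s_i/(n\Delta))$ and forms $y_i=q_i+\sum_jz_{i|j}\bmod K$, summing over its neighbors.
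3. Over open channels, the nodes add the $y_i$ modulo $K$ along a spanning tree and send the total back down the tree.
4. Each node obtains the coset $\Delta\sum_iy_i+M\mathbb Z$.

Each edge carries $\log_2K$ secure bits and at most $2\log_2K$ open bits. The masks cancel, so the coset equals $s_{\rm ave}+e+M\mathbb Z$, where $e=\Delta\sum_iq_i-s_{\rm ave}$. By Propositions 1 and 2,

$$P(|e|>\delta)\le e^{-\lambda},\qquad E[e^2]\le26n\Delta^2.\tag{3}$$

**Proposition 3.** *Any fixed finite or infinite sequence of queries, run with independent randomness, is ideally private.*

*Proof.* Consider one query. Condition on the corrupt seeds and the masks on edges that meet $\mathcal V_c$. Their law does not depend on $\boldsymbol s$. Let $y_i'$ be $y_i$ with these known masks subtracted.

For an honest component $\mathcal C$, the map from its internal masks to their sums at the nodes is a homomorphism into $\{v\in\mathbb Z_K^{\mathcal C}:\sum_i v_i=0\}$. It is onto, because a path from $i$ to $j$ produces the difference of the corresponding unit vectors. Hence, given the $q_i$, the vector $(y_i')_{i\in\mathcal C}$ is uniform among vectors with sum $\sum_{i\in\mathcal C}q_i \bmod K$. By Proposition 1, its unconditional law depends only on $\sum_{i\in\mathcal C}s_i$.

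Different components are independent, and all open messages are functions of the $y_i$. This proves the claim for one query. For independent queries, the law of the view is the product of the separate laws. ∎

The tree is a convenience. Any consensus algorithm that finds the average of the integers $y_i$ to within less than $1/(2n)$ gives the same output, and the proof above still applies.

## V. Performance and connection to SMPC and DP

### A. The optimal number of bits

**Theorem 2** (Ideal privacy at optimal cost). *Let $\mathcal G$ be connected with $n\ge3$.*

*(i) Let $0<\delta\le2^{-14}R$ and $\lambda\ge22$. The least secure cost $b^*$ of an ideally private, $(R,\delta,e^{-\lambda})$-accurate protocol satisfies*

$$\log_2\frac{R\,\Phi(\nu)}\delta-C\ \le\ b^*\ \le\ \log_2\frac{R\,\Phi(n)}\delta+C.$$

*(ii) For $0<D\le cR^2$, the least secure cost of an ideally private protocol with MSE at most $D$ is within $C$ of $\frac12\log_2(nR^2/D)$.*

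*Each upper bound is attained by a single query, in which every message is a finite bit string.*

*Proof.* Let $\Lambda$ be the triangle wave of period $4R$ with $\Lambda(u)=u$ on $[-R,R]$. It is $1$-Lipschitz. Run $\mathrm{Query}(4R,\delta,\lambda)$ and output the value of $\Lambda$ on the resulting coset. The protocol is ideally private by Proposition 3, and its error is at most $|e|$ whenever $|s_{\rm ave}|\le R$. Since $T(n,\lambda)\le C\Phi(n)$, part (i) follows from (3) and Theorem 1.

For the upper bound in (ii), take $\lambda=2$ and $\delta=\sqrt D$. Then $K\le C\sqrt n\,R/\sqrt D$ and $E[e^2]\le26nD/T(n,2)^2\le D$. For the lower bound, Chebyshev's inequality shows that MSE at most $D$ implies $(R,e^{11}\sqrt D,e^{-22})$-accuracy. Now apply Theorem 1. ∎

We have $\Phi(n)\le2\Phi(\nu)$ whenever $\nu\ge\sqrt n$. For large $n$ this includes all regular graphs, all graphs of bounded degree and all graphs with a Hamiltonian path. The same inequality holds on every connected graph when $\lambda\ln^2(1+\lambda)\le n$. In these cases (i) is tight up to an absolute number of bits. In all cases $\Phi(n)/\Phi(\nu)\le\log_2(1+n)$.

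### B. SMPC and DP guarantees without a known range

Fix $\Delta_{\min}\ge0$. Each node draws $r_i$ once, independently, from a fixed distribution, and uses $\tilde s_i=s_i+\Delta_{\min}r_i$ in every query. One-time perturbation is standard [14], as is its combination with cancelling masks [15].

Iteration $k=1,2,\dots$ runs two queries:

$$\text{wide: }\mathrm{Query}(2^{k+2},2^{-k},5k^9),\qquad\text{narrow: }\mathrm{Query}(2^{2-(k-1)^3},2^{-k^3},5k^9).$$

The decoder works from coarse to fine scales, as in phase estimation [16]. It starts at the point of the $k$-th wide coset nearest to $0$. For $j=\lfloor k^{1/3}\rfloor+1,\dots,k$, it moves to the nearest point of the $j$-th narrow coset. Clipping the result to $[-2^k,2^k]$ gives $x^{(k)}$.

**Theorem 3.** *The first $k$ iterations have secure cost $k^3+O(k^2+k\log n)$. For every $\tilde{\boldsymbol s}\in\mathbb R^n$, we have $x^{(k)}\to\tilde s_{\rm ave}$ almost surely, and*

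$$E\big[(x^{(k)}-\tilde s_{\rm ave})^2\mid\tilde{\boldsymbol s}\big]\le2\cdot4^{-k^3}\quad\text{whenever }2^k\ge|\tilde s_{\rm ave}|.$$

*For $\Delta_{\min}=0$ the protocol is ideally private. For any $\Delta_{\min}$, independent data, any corrupt set and a node $i$ in an honest component $\mathcal C$,*

$$I(S_i;\mathcal O)\le I\Big(S_i;\sum_{j\in\mathcal C}\tilde S_j\Big)\tag{4}$$

*after any number of iterations, with equality for the infinite transcript.*

*Proof.* See Appendix D. ∎

For $\Delta_{\min}=0$ we obtain the conclusions of [1, Theorem 2] without its limit in $\sigma_z$ or its assumption on neighbors. For comparison, take two adjacent honest nodes with Gaussian data of variance $\sigma_s^2$. The finite-variance bound of [1] then exceeds the ideal leakage by $\frac12\log(1+\sigma_s^2/\sigma_z^2)$.

After $b$ secure bits per edge, our root mean squared error is $2^{-b+o(b)}$. This exponent is optimal by Theorem 2(ii). The protocol never halts with a certified answer, so it does not conflict with the impossibility of private addition over all integers [17].

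For $\Delta_{\min}>0$ and $n-1$ corrupt nodes, (4) is the leakage of local perturbation. Suppose that $r_i$ has density $\frac12e^{-|r|}$ and the data lie in an interval of length $B$. The whole infinite view depends on an honest $s_i$ only through $\tilde s_i$, so it is $(B/\Delta_{\min})$-differentially private. In contrast, the leakage expression in [1, Theorem 3] contains a new noisy copy of $S_i$ for each iteration. With independent dithers, the average of these copies converges to $S_i$.

## VI. Conclusion

Ideal privacy for real data can be attained exactly with finite messages. Its secure cost is determined up to an additive constant for mean squared error on every connected graph, and for small error probabilities on graphs with large matchings. For graphs with few hubs, such as stars, a gap of at most $\log_2\log_2n+O(1)$ bits remains. We have not optimized the constants. The lower bounds use privacy for all real inputs, and we do not claim them when privacy is required only on $[-R,R]^n$.

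## Appendix A. Auxiliary results for Theorem 1

Fix a protocol as in Theorem 1 and put $K=2^b$. Let $\ell$ be a leaf of a spanning tree, so that $\mathcal G-\ell$ is connected and has $N=n-1\ge2$ nodes. Put

$$L=NR,\qquad d=n\delta,\qquad h=L/8.$$

Then $L/d\ge2R/(3\delta)\ge7680$.

Give $\ell$ the input $0$ and give every other node the input $S_i=hm_i+\xi_i$. Here $m_i$ is uniform on $\{-A,\dots,A\}$, $\xi_i$ is uniform on $[-h/2,h/2]$, and all these variables are independent. Write

$$U=\sum_iS_i,\qquad\hat U=nx_\ell,\qquad p_0=P(|U|\le L).$$

By privacy against $\{\ell\}$, the law of $\hat U$ given the inputs depends only on $U$. Every sum in $[-L,L]$ is attained by inputs in $[-R,R]$. Therefore

$$P(|U|\le L,\ |U-\hat U|>d)\le\beta p_0.\tag{5}$$

The mass function of $\sum_i m_i$ is largest at $0$, where it is at least $1/(N(2A+1))$. It changes by at most $(2A+1)^{-2}$ between consecutive integers. Choose $A$ so large that its values on $[-N-8,N+8]$ differ by a factor of at most $3/2$. Given $\boldsymbol\xi$, the events $|U|\le L$ and $|U|\le L/2$ almost surely correspond to $16$ and $8$ of these integers, respectively. Hence

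$$P(|U|\le L/2)\ge p_0/3,\qquad P(|U|\le L\mid\boldsymbol\xi)\le2p_0.\tag{6}$$

Let $\mathcal M$ be a matching of $\mathcal G-\ell$, possibly empty. Its *blocks* are the matched pairs and the remaining single nodes. Let $\mathcal F$ be the $\sigma$-field generated by all $m_i$, the seed of $\ell$, and all messages except the secure ones on edges of $\mathcal M$. Note that $\hat U$ is $\mathcal F$-measurable.

The first lemma is the usual rectangle property of protocols (see, for example, the proof of [4, Lemma 1]).

**Lemma 1.** *Given $\mathcal F$, the data (inputs and seeds) of the different blocks are independent.*

*Proof.* They are independent at the start. Reveal the generators of $\mathcal F$ one at a time, with the messages in the order sent. Each is a function of the data of one block and of what was revealed earlier. Conditioning on it changes only that block's factor of the product law. Martingale convergence covers infinitely many messages. ∎

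For an edge $\{i,j\}$ of $\mathcal G-\ell$, let $\mathcal H_{ij}$ be generated by all $m_v$ and the view of $\mathcal V\setminus\{i,j\}$.

**Lemma 2.** *(i) Given $\mathcal H_{ij}$ and $\xi_i+\xi_j$, the variable $\xi_i$ is uniform on its feasible interval, which has length $h-|\xi_i+\xi_j|$.*

*(ii) Given $\mathcal H_{ij}$, the pair $(\xi_i,\xi_j)$ almost surely has a density on $[-h/2,h/2]^2$ of the form*

$$F(x+y)=\sum_{k=1}^KA_k(x)B_k(y)\quad\text{a.e.},$$

*with $A_k,B_k$ nonnegative and integrable. If $\{i,j\}\in\mathcal M$, the same holds given $\mathcal F$.*

*Proof.* By ideal privacy, the view is independent of the inputs given $S_i+S_j$ and the other inputs. This proves (i).

Condition further on the secure messages of the edge, which take at most $K$ values. By Lemma 1 for the empty matching, $\xi_i$ and $\xi_j$ become independent. Their law given $\mathcal H_{ij}$ is therefore a mixture of at most $K$ product laws.

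By (i), both marginals of this mixture are absolutely continuous. The same then holds for each product law of positive weight, which gives the density on the right. By (i) again, this density is a function of $x+y$.

If $\{i,j\}\in\mathcal M$, then $\mathcal H_{ij}$ is generated by $\mathcal F$ and the data of the other blocks. By Lemma 1, those data do not affect the conditional law. ∎

Let $X_1,X_2,\dots$ be the sums of the inputs in the blocks, so that $U=\sum_aX_a$. Given $\mathcal F$, let $(X_a')$ be an independent copy of $(X_a)$, and put $Y_a=X_a'-X_a$. Given $\mathcal F$, the $Y_a$ are independent and symmetric, and $|Y_a|\le2h$.

Accuracy is known only when $|U|\le L$, and conditioning on that event would destroy independence. A reflection argument avoids this.

**Lemma 3.** *There is an event $\mathcal A\in\mathcal F$ with $P(\mathcal A)\ge p_0/8$ on which*

$$P(|U|>L\mid\mathcal F)\le8\beta,\qquad P\Big(\Big|\sum_aY_a\Big|>6d\ \Big|\ \mathcal F\Big)\le16\beta.\tag{7}$$

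*Proof.* Let $\mathcal B=\{|U|\le L/2,\ |U-\hat U|\le d\}$. By (5) and (6), $P(\mathcal B)\ge p_0/4$.

Let $\tau$ be the first $k$ with $|\sum_{a\le k}Y_a|>2d$. Put $U^*=U+\sum_{a\le\tau}Y_a$ if such a $k$ exists, and $U^*=U$ otherwise. Exchanging $X_a$ and $X_a'$ for all $a\le k$ preserves both the conditional law and the event $\{\tau=k\}$. Thus $U^*$ and $U$ have the same law given $\mathcal F$.

If $\mathcal B$ occurs and $\tau$ exists, then $|U^*-\hat U|>d$ and $|U^*|\le L/2+2d+2h\le L$. By (5), this has probability at most $\beta p_0$.

Let $q=P(|U-\hat U|>3d\mid\mathcal F)$. On $\mathcal B$, the inequality $|\sum_aX_a'-\hat U|>3d$ forces $\tau$ to exist. Conditional independence of the copy therefore gives $E[q\mathbf 1_{\mathcal B}]\le\beta p_0$. By Markov's inequality, $P(\mathcal B,\ q>8\beta)\le p_0/8$.

Take $\mathcal A=\{|\hat U|\le L/2+d,\ q\le8\beta\}$. It contains $\mathcal B\cap\{q\le8\beta\}$, so $P(\mathcal A)\ge p_0/8$. Both parts of (7) follow from the triangle inequality. ∎

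The last lemma bounds from below the rank of a kernel $F(x+y)$ that is concentrated near $x+y=0$.

**Lemma 4.** *Let $F\ge0$ be integrable on $[-3\rho,3\rho]$. Suppose that $F(x+y)$ is a sum of $K$ products of integrable functions of $x$ and of $y$, a.e. on $[-\rho,\rho]\times[-2\rho,2\rho]$. Let $g$ be the restriction of $F$ to a subinterval of $[-\rho,\rho]$. Assume $\int g=1$ and $\int(F-g)\le256e^{-\lambda}$, where $\lambda\ge22$. For $\theta>0$ put*

$$\Gamma=\iint g(w)g(w')e^{\theta(w-w')}\,dw\,dw'.$$

*Then*

$$K\ge\frac{2\rho\theta}{\pi^2}\ln\frac{2\lambda}{\pi\ln\Gamma}.$$

*Proof.* Let $\Omega=\{\omega\in\mathbb R:|\hat g(\omega)|>512e^{-\lambda}\}$. We bound its measure $|\Omega|$ from both sides.

*Upper bound.* Let $\mathsf T$ and $\mathsf T_0$ be the integral operators from $L^2[-2\rho,2\rho]$ to $L^2[-\rho,\rho]$ with kernels $F(x+y)$ and $g(x+y)$. Young's inequality gives $\|\mathsf T-\mathsf T_0\|\le256e^{-\lambda}$. The operator $\mathsf T_0$ maps $e^{\mathrm i\omega y}$ to $\hat g(\omega)e^{-\mathrm i\omega x}$.

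Exponentials with frequencies in one coset of $(\pi/\rho)\mathbb Z$ are orthogonal on both intervals. If $\psi\ne0$ is a finite combination of those with frequencies in $\Omega$, then

$$\|\mathsf T_0\psi\|>\frac{512e^{-\lambda}}{\sqrt2}\|\psi\|,$$

so $\mathsf T\psi\ne0$. But $\mathsf T$ maps bounded functions into a space of dimension at most $K$. Each coset therefore contains at most $K$ points of $\Omega$. Integrating over the cosets gives $|\Omega|\le\pi K/\rho$.

*Lower bound.* The function $H(z)=\hat g(z)\hat g(-z)$ is entire and bounded on the strip $0\le\operatorname{Im}z\le\theta$. On the upper boundary, $|H|\le\Gamma$. On the real line $|H|\le1$, and outside $\Omega$ we have $|H|\le512^2e^{-2\lambda}\le e^{-\lambda}$. By Cauchy–Schwarz, $H(\mathrm i\theta/2)\ge1$.

The harmonic measure of the strip at $\mathrm i\theta/2$ has density $1/(2\theta\cosh(\pi x/\theta))$ on each boundary line. Hence

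$$0\overset{(a)}\le\frac12\ln\Gamma-\lambda\int_{\mathbb R\setminus\Omega}\frac{dx}{2\theta\cosh(\pi x/\theta)}\overset{(b)}\le\frac12\ln\Gamma-\frac\lambda\pi e^{-\pi|\Omega|/(2\theta)}.$$

Here (a) holds because $\ln|H|$ is subharmonic and bounded above. For (b), the integral is smallest when $\Omega$ is an interval centered at $0$, and $\cosh u\le e^{|u|}$. Solving for $|\Omega|$ and using the upper bound proves the lemma. ∎

## Appendix B. Proof of Theorem 1

### Step 1: the square-root term

Take $\mathcal M=\emptyset$ and $\eta=h/(2^{10}K)$. For $i\neq\ell$, let $\mu_i$ be the least median of $S_i$ given $\mathcal F$. Call $i$ *exposed* if $P(|S_i-\mu_i|\le2\eta\mid\mathcal F)>\frac12$.

Let $j$ be a neighbor of $i$ in $\mathcal G-\ell$. Given $\mathcal H_{ij}$, the median $\mu_i$ has at most $K$ possible values, one for each secure transcript of the edge. Also, $U$ is determined by $\mathcal H_{ij}$ and $\xi_i+\xi_j$. Lemma 2(i) and (6) give

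$$P(|S_i-\mu_i|\le2\eta,\ |U|\le L)\le2p_0\,E\frac{4K\eta}{h-|\xi_i+\xi_j|}=\frac{16K\eta p_0}h=\frac{p_0}{64}.$$

When $\mathcal A$ holds and $i$ is exposed, the event on the left has conditional probability at least $\frac12-8\beta\ge\frac14$. Thus $P(\mathcal A,\ i\text{ exposed})\le p_0/16\le P(\mathcal A)/2$. With positive probability, therefore, $\mathcal A$ holds and at least $N'=\lceil N/2\rceil$ nodes are not exposed. Fix such an outcome and work with the conditional law.

An interval of mass greater than $\frac12$ contains the median. So for a node that is not exposed, every interval of length $2\eta$ has mass at most $\frac12$. It follows that $P(|Y_i|>\eta)\ge\frac12$.

Consider a group of $v$ such nodes. By Markov's inequality, $\sum Y_i^2\ge\eta^2v/4$ over the group with probability at least $\frac13$. Given the $|Y_i|$, the signs are independent and uniform, so $Z=(\sum Y_i)^2$ satisfies $EZ^2\le3(EZ)^2$. The Paley–Zygmund inequality then gives $P(Z>EZ/4)\ge\frac3{16}$. By symmetry, the group sum exceeds $\eta\sqrt v/4$ with probability at least $\frac1{32}$.

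Form $r=\min\{N',\lfloor\lambda/8\rfloor\}$ disjoint groups of size $v=\lfloor N'/r\rfloor\ge N/(4r)$. The sum of the remaining $Y_i$ is nonnegative with probability at least $\frac12$. Hence

$$P\Big(\sum_iY_i>\frac{\eta\sqrt{rN}}8\Big)\ge\frac{32^{-r}}2>16\beta.$$

By (7), $\eta\sqrt{rN}/8<6d$. Substituting the value of $\eta$ gives

$$K\ge c\,\frac R\delta\sqrt{n\min\{n,\lambda\}}.\tag{8}$$

### Step 2: the logarithmic term

Let $\mathcal M$ be a largest matching of $\mathcal G-\ell$. It has at least $\max\{1,\nu-1\}\ge\nu/2$ edges. We now use $\mathcal F$ and $\mathcal A$ for this matching.

*Choosing an outcome.* Call $\{i,j\}\in\mathcal M$ *central* if the least median of $\xi_i+\xi_j$ given $\mathcal F$ has absolute value at most $15h/16$. By (6),

$$P(|\xi_i+\xi_j|>15h/16,\ |U|\le L)\le2p_0/256.$$

When $\mathcal A$ holds and the edge is not central, this event has conditional probability at least $\frac14$. So $P(\mathcal A,\ \{i,j\}\text{ not central})\le p_0/32\le P(\mathcal A)/2$.

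We may therefore fix an outcome in $\mathcal A$ with $r\ge\max\{1,\nu/4\}$ central edges, at which Lemma 2(ii) holds for every matched edge. Work with the conditional law, and number the blocks so that the central edges come first.

*Choosing an edge.* Lévy's inequality for independent symmetric variables states that

$$P\Big(\max_k\Big|\sum_{a\le k}Y_a\Big|>x\Big)\le2P\Big(\Big|\sum_aY_a\Big|>x\Big).$$

By (7), all partial sums lie in $[-6d,6d]$ except with probability $32\beta$. When they do, every $|Y_a|\le12d$. Put

$$\theta=\frac\lambda{36d},\qquad\bar Y_a=Y_a\mathbf 1\{|Y_a|\le12d\},\qquad\psi_a=Ee^{\theta\bar Y_a}\ge1.$$

Stop the martingale $\prod_{a\le k}e^{\theta\bar Y_a}/\psi_a$ when $|\sum_{a\le k}\bar Y_a|$ first exceeds $6d$, or else at $k=r$. The first case has probability at most $32\beta$, and the partial sum is then at most $18d$. Optional stopping gives

$$1\le32\beta e^{\lambda/2}+\frac{e^{\lambda/6}}{\prod_{a\le r}\psi_a}.$$

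The first term is at most $\frac12$. Some central edge $a=\{i,j\}$ therefore satisfies

$$\psi_a\le2e^{\lambda/(6r)}.\tag{9}$$

*Applying Lemma 4.* Let $\mu$ be the median of $\xi_i+\xi_j$ for this edge, and put $W=\xi_i+\xi_j-\mu$. Symmetrization about a median, followed by Lévy's inequality with $Y_a$ placed first, gives

$$P(|W|>6d)\le2P(|Y_a|>6d)\le64\beta.$$

With $F$ as in Lemma 2(ii), the density of $W$ is $f_W(w)=F(\mu+w)(h-|\mu+w|)$.

Put $\rho=h/160$, so that $6d\le\rho$. Centrality means $h-|\mu|\ge10\rho$. Thus the factor $h-|\mu+w|$ varies by a ratio of less than $2$ on $|w|\le3\rho$. On that interval define

$$F_0(w)=\frac{F(\mu+w)}{\int_{-6d}^{6d}F(\mu+u)\,du},\qquad g=F_0\mathbf 1_{[-6d,6d]}.$$

Since $P(|W|\le6d)\ge\frac12$, we have $F_0\le4f_W$. Consequently $\int(F_0-g)\le256\beta$, and by (9),

$$\Gamma\le16\psi_a\le32e^{\lambda/(6r)}.$$

The points $(\mu/2+x,\mu/2+y)$ with $|x|\le\rho$ and $|y|\le2\rho$ lie in $[-h/2,h/2]^2$. Hence $F_0(x+y)$ is a sum of $K$ products there, and Lemma 4 applies. Moreover,

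$$\frac{2\lambda}{\pi\ln\Gamma}\ge\Big(\frac{5.5}\lambda+\frac{0.262}r\Big)^{-1}\ge\min\Big\{\frac\lambda{11},\,1.9r\Big\}\ge1.9.$$

Since $r\ge\nu/4$ and $\rho\theta\ge c\lambda R/\delta$, we obtain

$$K\ge c\,\frac R\delta\,\lambda\ln\big(1+\min\{\nu,\lambda\}\big).\tag{10}$$

If $\lambda\le n$, then (8) and (10) give the two terms of $\Phi(\nu)$. If $\lambda>n$, then $\sqrt{n\lambda}\le\lambda$ and (10) alone suffices. In both cases $K\ge cR\,\Phi(\nu)/\delta$. ∎

## Appendix C. Proof of Proposition 2

Let $u(y)=(\sin y/y)^2$, whose spectrum is $[-2,2]$. Put

$$p=\lceil\lambda/n\rceil,\qquad p_j=2^jp,\qquad a=\frac\pi{4(J+1)},\qquad\kappa=\frac ae.$$

Then $p_J\ge\lambda$. Define

$$f_0(x)=u(\pi x/8)^2,\qquad w(x)=\prod_{j=0}^Ju(ax/p_j)^{p_j},\qquad f=\frac{f_0w}{\int f_0w}.$$

Both $f_0$ and $w$ have spectrum in $[-\pi/2,\pi/2]$. The transform $\hat f$ is continuous, so it vanishes for $|\omega|\ge\pi$. Thus $f$ is a kernel.

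Poisson summation gives $\int f_0w=\sum_kf_0(k)w(k)\ge1$, so $f\le f_0w\le f_0$. It also gives, for every $x$,

$$\sum_k(k-x)^2f_0(k-x)=\int y^2f_0(y)\,dy=\frac{256}{\pi^2}<26.\tag{11}$$

This proves the variance bound.

Suppose $\kappa|x|\ge p$, and take the largest $j\le J$ with $p_j\le\kappa|x|$. Then $a|x|/p_j\ge e$, so the $j$-th factor of $w$ is at most $e^{-2p_j}$. Either $2p_j>\kappa|x|$ or $j=J$. Hence

$$w(x)\le e^{-\min\{\kappa|x|,\,2\lambda\}}\qquad\text{for }\kappa|x|\ge p.\tag{12}$$

Write $T=T(n,\lambda)$ and $\theta=2\lambda/T$. Since $T\ge16\lambda/\kappa$, we have $\theta\le\kappa/8$. By (12) and $w\le1$, we have $w(x)e^{\theta|x|}\le e^{p/8}$ for all $|x|\le T$.

Let $\varepsilon$ be a quantization error. It has mean zero, so $|E[\varepsilon;|\varepsilon|\le T]|\le26/T\le13\theta$. Using $e^y\le1+y+\frac12y^2e^{|y|}$, (11) and $p\le1+\lambda/n$, we get

$$E\big[e^{\pm\theta\varepsilon};|\varepsilon|\le T\big]\le1+26\theta^2e^{p/8}\le\exp\Big(\frac\lambda{8n}+30\theta^2\Big)\le e^{\lambda/(2n)}.$$

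The last step uses $T^2\ge400n\lambda$. Also, (11) and (12) give $P(|\varepsilon|>T)\le26e^{-2\lambda}/T^2$.

For at most $n$ independent errors, the Chernoff bound and the union bound now yield

$$P\Big(\Big|\sum_i\varepsilon_i\Big|>T\Big)\le2e^{-\theta T+\lambda/2}+\frac{26ne^{-2\lambda}}{T^2}\le2e^{-3\lambda/2}+e^{-2\lambda}\le e^{-\lambda}.\qquad∎$$

## Appendix D. Proof of Theorem 3

*Cost.* Iteration $j$ uses $j^3-(j-1)^3+2j+O(\log(nj))$ secure bits per edge. Summing over $j\le k$ gives the stated cost.

*Accuracy.* Fix $\tilde{\boldsymbol s}$, let $2^k\ge|\tilde s_{\rm ave}|$, and put $j_0=\lfloor k^{1/3}\rfloor$. The decoder uses at most $k$ queries, each with $\lambda\ge5k^3$. By (3), all of them meet their tolerances except with probability $ke^{-5k^3}$.

Suppose that they do. The starting point is then within $2^{-k}\le2^{-j_0^3}$ of $\tilde s_{\rm ave}$. Assume the error before step $j$ is at most $2^{-(j-1)^3}$. The $j$-th narrow coset has a point within $2^{-j^3}$ of $\tilde s_{\rm ave}$. That point is less than half a period from the current one, so the decoder selects it. By induction, the final error is at most $2^{-k^3}$.

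Clipping does not increase the error, and it bounds the error by $2^{k+1}$ in all cases. The MSE is therefore at most

$$4^{-k^3}+4^{k+1}ke^{-5k^3}\le2\cdot4^{-k^3}.$$

These bounds are summable, which gives almost sure convergence.

*Privacy.* Apply Proposition 3 to the inputs $\tilde s_i$. For $\Delta_{\min}=0$ this is ideal privacy. In general it shows that the view depends on the data of $\mathcal C$ only through $\sum_{j\in\mathcal C}\tilde s_j$. For independent data, (4) follows by data processing.

Conversely, the open messages on the tree determine every $y_j$. Subtracting the masks it knows, the adversary obtains $\sum_{j\in\mathcal C}q_j\bmod K$ in each query. Proposition 2 covers sums of fewer than $n$ errors, so the same decoder applied to these values converges almost surely to $\frac1n\sum_{j\in\mathcal C}\tilde s_j$. The infinite view thus determines this sum, and equality holds in (4). ∎
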